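# The Best Incremental Gain Bound Implied by a Differential Parameter-Varying Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex tests for incremental performance enclose the Jacobian of a nonlinear system in a convex set of matrices, a differential parameter-varying inclusion, and analyze the resulting linear system under arbitrary scheduling. We study the best gain bound that any method can deduce from such an inclusion. The setting is that of continuous-time $\mathcal C^1$ systems whose Jacobian lies in a given compact convex set at all states and inputs. Under a reachability condition on the Jacobians, the best bound is the supremum of the parameter-varying gain over those subsets of the inclusion that are closed convex hulls of Jacobian ranges. Hence, on a reachable inclusion that is itself such a hull, exact parameter-varying analysis cannot be improved. Reachability cannot be omitted. On other inclusions, integrability of the Jacobian can give a finite bound although the parameter-varying gain is infinite. No terminating algorithm captures this improvement completely: for rational polytopes with six states and unrestricted numbers of inputs and outputs, it is undecidable whether the inclusion implies a finite incremental $\mathcal L_2$-gain.

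## 1 Introduction

Linear robust control offers reliable numerical tools, and much of nonlinear performance analysis consists of reducing a problem to a form that these tools accept. For incremental properties, the usual reduction replaces the Jacobian by an arbitrary time-varying matrix from a set that contains it. This idea is known as global linearization [2]. Verhoek, Koelewijn, Haesaert and Tóth [1] developed it into a dissipativity framework. Their *differential parameter-varying* (DPV) inclusions give *linear matrix inequality* (LMI) tests for incremental passivity and for the incremental $\mathcal L_2$-gain, $\mathcal L_\infty$-gain and generalized $\mathcal H_2$-norm.

Later work treats discrete time [3] and replaces quadratic storage functions by polyhedral ones [4]; see also the discussion in [5]. These conditions are sufficient. On the side of necessity, the incremental gain is known to equal the worst gain of the linearizations along solutions [6], and exact conditions for incremental stability of Lur'e systems are given in [7].

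These results do not say how much a general inclusion implies. Parameter-varying analysis ignores two constraints: the scheduling signal is generated by the system, and a Jacobian is curl-free. The first can slow the scheduling down. The second can prevent two matrices of the inclusion from occurring in the same system, an effect familiar from elasticity [9]. A better test might exploit either constraint.

We determine how far such a test can go, for inclusions that hold at all states and inputs. The contributions are:

1. A formula for the best implied bound under a reachability condition (Theorem 6). It shows that only the second constraint can then be exploited. The nonlinear systems need not be controllable and may contain saturations.
2. Optimality of parameter-varying analysis for reachable convex hulls of Jacobian ranges and for inclusions with nonempty interior, with a converse theorem for dissipativity (Corollaries 7 and 8).
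3. Undecidability of whether a rational polytope implies a finite incremental $\mathcal L_2$- or $\mathcal L_\infty$-gain (Theorem 12).

Section 2 states the problem. Section 3 derives the formula, and Section 4 proves undecidability. Section 5 gives two examples on the role of the hypotheses, and Section 6 concludes.

*Notation.* The Euclidean norm is $|\cdot|$, and $\overline{\mathrm{co}}$ is the closed convex hull. The Jacobian of $F$ is $DF$. Subspaces converge if their orthogonal projectors do. A *signal in $\mathcal K$* is a measurable map $[0,T]\to\mathcal K$, and weak\* convergence refers to $\mathcal L_\infty[0,T]$.

## 2 Problem definition

We consider systems

$$\dot x=f(x,u),\qquad y=h(x,u),\tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $m\ge1$, and continuous inputs. Write $z=\mathrm{col}(x,u)$ and identify (1) with $F=\mathrm{col}(f,h)$. The map $F$ is $\mathcal C^1$ on $\mathbb R^{n+m}$ with bounded Jacobian. No equilibrium is prescribed, since a Jacobian does not record one.

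The *incremental gain* $\|F\|$ is the least $\gamma\in[0,\infty]$ such that

$$\|y-\tilde y\|_{\rm out}\le\gamma\,\|u-\tilde u\|_{\rm in}$$

on every interval $[0,T]$, for all pairs of solutions with $x(0)=\tilde x(0)$. The norms (in, out) are $(\mathcal L_2,\mathcal L_2)$, $(\mathcal L_\infty,\mathcal L_\infty)$ or $(\mathcal L_2,\mathcal L_\infty)$. These give the three gains of [1, Sec. 4] in finite-horizon form. Statements apply to all three unless specified.

A DPV inclusion with affine dependence on the scheduling variable [1, Sec. 4.5] is a compact convex set $\mathcal K$ of matrices, together with the linear system

$$\begin{pmatrix}\delta\dot x\\ \delta y\end{pmatrix}=G(t)\begin{pmatrix}\delta x\\ \delta u\end{pmatrix},\qquad G(t)=\begin{pmatrix}A(t)&B(t)\\C(t)&D(t)\end{pmatrix}\in\mathcal K.\tag{2}$$

Let $\gamma_{\rm pv}(\mathcal K)$ be the gain of (2) from $\delta x(0)=0$, maximized over all horizons and all signals in $\mathcal K$. For $G(t)=DF(z(t))$ with $z$ a solution of (1), system (2) is the *differential form* along $z$.

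**Definition 1 (Implied gain).** A system $F$ is a *member* of $\mathcal K$ if $DF(z)\in\mathcal K$ for all $z$. The *implied gain* is

$$\gamma_*(\mathcal K)=\sup\{\|F\| : F\text{ is a member of }\mathcal K\}.$$

A valid test that sees the system only through $\mathcal K$ must return a bound for every member. Thus $\gamma_*(\mathcal K)$ is the best result such a test can give. By Lemma 15(i) in the Appendix,

$$\gamma_*(\mathcal K)\le\gamma_{\rm pv}(\mathcal K).\tag{3}$$

The LMIs of [1] with a constant storage matrix bound $\gamma_{\rm pv}(\mathcal K)$ from above, and richer storage functions for (2) can at best reach it. Our subject is the gap in (3).

**Definition 2 (Tightness and reachability).** The *hull* of $F$ is $\mathcal K_F=\overline{\mathrm{co}}\,DF(\mathbb R^{n+m})$. An inclusion is *tight* if it is the hull of some system. A set of matrices is *reachable* if no proper subspace $V\subset\mathbb R^n$ satisfies $AV+\operatorname{im}B\subseteq V$ for all of its elements.

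The hull is the smallest inclusion that a system admits. Reachability is a rank condition: the columns of the products $A_1\cdots A_{k-1}B_k$, with factors taken from the set, must span $\mathbb R^n$.

## 3 Main results

We first show that a constant offset lets a system without saturation generate any scheduling signal. We then remove saturation without leaving the inclusion, and combine the two steps.

### 3.1 Scheduling under a constant offset

**Definition 3 (Saturation).** A system is *saturated* if there is a proper subspace $V\subset\mathbb R^n$ such that $\operatorname{dist}(f(z),V)$ is bounded on $V\times\mathbb R^m$.

A linear system is saturated exactly when it is uncontrollable. An unsaturated nonlinear system can be far from controllable, as $\dot x=\log(1+e^u)$ shows.

**Lemma 4 (Constant offsets).** *Let $F$ be unsaturated. Every $\mathcal C^1$ curve $z:[0,T]\to\mathbb R^{n+m}$ is a limit in measure of solutions $z_j$ of $\dot x=f(x,u)+c_j$, for suitable constants $c_j\in\mathbb R^n$.*

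*Proof.* For a subspace $V$, let $\mathcal T(V)$ consist of the pairs $(x,u)\in\mathcal C^1\times\mathcal C^0$ for which $\dot x-f(x,u)$ is constant modulo $V$. Then $\mathcal T(\{0\})$ consists of the solutions with constant offset, and $\mathcal T(\mathbb R^n)$ contains every $\mathcal C^1$ curve. It suffices to find, for each proper $V$, a unit vector $e\perp V$ such that $\mathcal T(V+\mathbb Re)$ lies in the closure in measure of $\mathcal T(V)$.

Let $P$ be the orthogonal projector onto $V^\perp$. Write $x=a+b$ with $a\in V$ and $b\in V^\perp$. Put $w=(a,u)$ and $g(b,w)=Pf(a+b,u)$. Membership of $\mathcal T(V)$ means that $\dot b-g(b,w)$ is constant, so $w$ acts as a free input. Since $F$ is unsaturated, there are points $w_j$ with

$$g(0,w_j)=\rho_je_j,\qquad \rho_j\to\infty,\qquad |e_j|=1,\qquad e_j\to e.$$

An element of $\mathcal T(V+\mathbb Re)$ satisfies

$$\dot b=g(b,w)+c+\omega(t)e$$

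with $c\in V^\perp$ and $\omega$ continuous. Subtracting a multiple of $e$ from $c$, we may assume $\omega\ge0$.

Divide $[0,T]$ into $j$ equal intervals. In each interval $I$, mark a subinterval of length $\rho_j^{-1}\int_I\omega$, which is possible for large $j$. The marked set $J_j$ has measure tending to zero, and $\int_0^t\rho_j\mathbb 1_{J_j}\to\int_0^t\omega$ uniformly in $t$.

Let $\hat w_j$ equal $w_j$ on $J_j$ and $w$ elsewhere. Solve $\dot b_j=g(b_j,\hat w_j)+c$ with $b_j(0)=b(0)$. As $g$ is globally Lipschitz and $b,w$ are bounded,

$$g(b,\hat w_j)-g(b,w)=\mathbb 1_{J_j}\,(\rho_je_j+O(1)).$$

Consequently, uniformly in $t$,

$$b_j(t)-b(t)=\int_0^t\big[g(b_j,\hat w_j)-g(b,\hat w_j)\big]\,\mathrm d\tau+o(1).$$

Grönwall's lemma gives $b_j\to b$ uniformly. Finally, replace $\hat w_j$ by a smooth function at $\mathcal L_1$-distance at most $1/j$. This changes $b_j$ by $O(1/j)$ and produces the required elements of $\mathcal T(V)$. ∎

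Adding control directions one at a time is the extension technique of geometric control [12]. Here each new direction is available with only one sign, and the offset supplies the other. Constant offsets also appear in [8], where a single Riemannian contraction metric valid for all offsets is shown to be constant.

### 3.2 Removing saturation within an inclusion

An inclusion may have empty interior, so arbitrary small perturbations of a member are not available. We use only translations, dilations and convex combinations of members, under the following assumption.

**A1** Some member of $\mathcal K$ has a reachable hull.

This holds if $\mathcal K$ is tight and reachable. It also holds if $\mathcal K$ contains one matrix with $(A,B)$ controllable.

**Lemma 5 (Unsaturated members are dense).** *Under A1, for every member $F$ and every $\varepsilon>0$, there is an unsaturated member $F'$ with $\sup_z\|DF'(z)-DF(z)\|\le\varepsilon$.*

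*Proof.* Subtracting a constant, we may assume $F(0)=0$. The members vanishing at $0$ form a complete metric space $\mathcal F_0(\mathcal K)$ under the stated distance. We repeatedly use the following consequence of continuity.

> (∗) Suppose that continuous maps $g_j$ converge locally uniformly to $g$, that $V_j\to V$ and $k_j\to k$, and that $\operatorname{dist}(g_j(\cdot),V_j)\le k_j$ on $V_j\times\mathbb R^m$. Then $\operatorname{dist}(g(\cdot),V)\le k$ on $V\times\mathbb R^m$.

Let $\mathcal N_k\subseteq\mathcal F_0(\mathcal K)$ consist of the systems satisfying Definition 3 with bound $k$. It is closed by (∗) and compactness of the set of proper subspaces. By Baire's theorem, it suffices to approximate any $F\in\mathcal F_0(\mathcal K)$ from outside a given $\mathcal N_k$.

*Step 1: we may assume that $\mathcal K_F$ is reachable.* Let $F^\circ\in\mathcal F_0(\mathcal K)$ have a reachable hull. Its Jacobian range is then reachable too. This is witnessed by a nonzero determinant formed from its Jacobians at finitely many points. For $(1-\tau)F+\tau F^\circ$, that determinant is a nonzero polynomial in $\tau$. It therefore does not vanish for small $\tau>0$.

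*Step 2: a map without invariant subspaces.* Let $\mathcal E$ be the locally uniform closure of the set of state maps $f'$ of systems $F'\in\mathcal F_0(\mathcal K_F)$. It is convex, and its elements vanish at $0$ and share a Lipschitz constant $L$. It contains

$$f_{a,r}(z)=\frac{f(a+rz)-f(a)}{r},\qquad a\in\mathbb R^{n+m},\ r>0.$$

By the Arzelà–Ascoli theorem, $f_{0,r_j}\to f_\infty\in\mathcal E$ for some $r_j\to\infty$. Since $|f_{a,r}-f_{0,r}|\le2L|a|/r$, also $f_{a,r_j}\to f_\infty$ for every $a$.

Call $V$ *invariant* for $g$ if $g(V\times\mathbb R^m)\subseteq V$, and let $V(g)$ be the smallest invariant subspace. By (∗), $\dim V(g)$ is lower semicontinuous in $g$. Fix $\varepsilon\in(0,1)$ and put

$$\mathcal E_\varepsilon=(1-\varepsilon)f_\infty+\varepsilon\mathcal E\subseteq\mathcal E.$$

We claim that $V(g)=\mathbb R^n$ for some $g\in\mathcal E_\varepsilon$.

Let $g_0$ maximize $\dim V(\cdot)$ on $\mathcal E_\varepsilon$. For a sufficiently small $\tau>0$, the map $g=(1-\tau)g_0+\tau f_\infty$ is also a maximizer. Put $V=V(g)$. For each $a$, the maps

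$$g_{a,j}=(1-\tau)g_0+\tau\big[(1-\varepsilon)f_\infty+\varepsilon f_{a,r_j}\big]$$

belong to $\mathcal E_\varepsilon$ and converge to $g$. Every limit point of $V(g_{a,j})$ contains $V$ by (∗), and its dimension is no larger by maximality. Hence $V(g_{a,j})\to V$.

The subspace $V(g_{a,j})$ is also invariant for the rescaled map

$$r_jg_{a,j}(z/r_j)=r_j(g-\tau\varepsilon f_\infty)(z/r_j)+\tau\varepsilon\big[f(a+z)-f(a)\big].$$

The first term on the right does not depend on $a$. Along a subsequence, it converges locally uniformly to some $\hat g$. Let $P$ project orthogonally onto $V^\perp$, and put $W=V\times\mathbb R^m$. By (∗),

$$P\hat g(z)+\tau\varepsilon P\big[f(a+z)-f(a)\big]=0\qquad\text{for all }z\in W\text{ and all }a.$$

Thus the linear map $\Lambda=P\,Df(a)|_W$ is independent of $a$, and so $P(A\ \ B)|_W=\Lambda$ throughout $\mathcal K_F$. Integration along rays shows that $Pf'|_W=\Lambda$ for every $f'\in\mathcal E$. Taking $f'=g$ gives $\Lambda=0$. Reachability of $\mathcal K_F$ now forces $V=\mathbb R^n$, which proves the claim.

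*Step 3: inserting this map at a large scale.* Write $g=(1-\varepsilon)f_\infty+\varepsilon\lim_jf'_j$ with $F'_j\in\mathcal F_0(\mathcal K_F)$. The members

$$F_j(z)=(1-\varepsilon)F(z)+\varepsilon r_jF'_j(z/r_j)$$

lie within $\varepsilon\operatorname{diam}\mathcal K$ of $F$. Their rescaled state maps $f_j(r_jz)/r_j$ converge to $g$. If all $F_j$ belonged to $\mathcal N_k$, then (∗) with $k_j=k/r_j$ would give a proper invariant subspace for $g$. Hence some $F_j$ lies outside $\mathcal N_k$. ∎

### 3.3 The implied gain

**Theorem 6 (Best implied bound).** *If the compact convex inclusion $\mathcal K$ satisfies A1, then*

$$\gamma_*(\mathcal K)=\sup\{\gamma_{\rm pv}(\mathcal K') : \mathcal K'\subseteq\mathcal K\text{ is tight}\}.\tag{4}$$

*Moreover, every signal in a tight subset of $\mathcal K$ is a weak\* limit of Jacobians of members of $\mathcal K$, evaluated along their own solutions.*

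*Proof.* Let $\mathcal G$ be the weak\* closure of the set of these Jacobian signals on $[0,T]$. Fix a member $F$ and a $\mathcal C^1$ curve $z$. Take $F'$ from Lemma 5, and apply Lemma 4 to it.

Each $F'+\mathrm{col}(c_j,0)$ is a member with Jacobian $DF'$ and solution $z_j$. The signals $DF'(z_j(\cdot))$ are bounded and converge in measure to $DF'(z(\cdot))$, which therefore lies in $\mathcal G$. Letting $\varepsilon\to0$ gives $DF(z(\cdot))\in\mathcal G$. By Lemma 15(iv), $\mathcal G$ contains every signal in $\mathcal K_F$.

Lemma 15(ii) and (iii) now give $\gamma_{\rm pv}(\mathcal K_F)\le\gamma_*(\mathcal K)$. The reverse inequality in (4) is Lemma 15(i). ∎

For the next result we need a logarithmic cut-off. Given $\rho,\epsilon>0$, there is a smooth function $\chi$ with values in $[0,1]$ such that

$$\chi=1\text{ near }0,\qquad \chi(z)=0\text{ for }|z|\ge\rho,\qquad |z|\,|\nabla\chi(z)|\le\epsilon.\tag{5}$$

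Indeed, take $\chi(z)=\beta(\epsilon\log(\rho/|z|))$, where the smooth function $\beta$ rises from $0$ to $1$ on $[0,2]$ with slope at most $1$ and is constant on either side. For any matrix $H$, the Jacobian of $\chi(z)Hz$ equals $H$ at $0$ and stays within $\epsilon\|H\|$ of the segment $[0,H]$.

**Corollary 7 (Optimality of parameter-varying analysis).** *If $\mathcal K$ is tight and reachable, then $\gamma_*(\mathcal K)=\gamma_{\rm pv}(\mathcal K)$. Every inclusion with nonempty interior in the space of all system matrices is tight and reachable.*

*Proof.* The first statement follows from (4). An open set contains a controllable pair, so it is reachable. For tightness, take a dense sequence $G_0,G_1,\dots$ in the interior of $\mathcal K$ and points $z_j$ at mutual distance at least $3$. Define

$$F(z)=G_0z+\sum_{j\ge1}\chi_j(z-z_j)(G_j-G_0)(z-z_j),$$

with $\chi_j$ as in (5), $\rho_j=1$ and $\epsilon_j$ small. Each segment $[G_0,G_j]$ lies in the interior, so $F$ is a member. Since $DF(z_j)=G_j$, its hull is $\mathcal K$. ∎

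### 3.4 Implied incremental dissipativity

Let $\mathcal S(u,y)=u^\top Qu+2u^\top Sy+y^\top Ry$ with $R\preceq0$. As in [1], a system is *incrementally dissipative* if it has a storage function $\mathcal V_\Delta(x,\tilde x)\ge0$, zero for $x=\tilde x$, whose increase along any two solutions is at most $\int\mathcal S(u-\tilde u,y-\tilde y)$.

**Corollary 8 (Converse for dissipativity).** *Let $\mathcal K$ be tight and reachable, and let $R\preceq0$. All members are incrementally dissipative, each with its own storage function, if and only if (2) is dissipative for all signals in $\mathcal K$ with one storage function $\mathcal V$ that is the square of a seminorm. In that case, $\mathcal V(x-\tilde x)$ serves for every member.*

*Proof.* Sufficiency and the last statement follow from Lemma 15(i).

Conversely, $\int_0^T\mathcal S\ge0$ holds for increments from equal initial states. It thus holds for every differential form started at zero. By Theorem 6 and Lemma 15(iii), it holds for (2) with $\delta x(0)=0$ and any signal in $\mathcal K$. By density, it extends to inputs in $\mathcal L_2$.

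Consider the available storage [13],

$$\mathcal V(\xi)=\sup\Big\{-\int_0^T\mathcal S(\delta u,\delta y)\,\mathrm dt\ :\ T\ge0,\ (2)\text{ holds},\ \delta x(0)=\xi\Big\}.$$

It is nonnegative, vanishes at $0$, and satisfies the dissipation inequality by concatenation. It is even and homogeneous of degree two. It is also convex, because $R\preceq0$ makes the expression in the supremum convex in $\xi$ for fixed $T$, $G$ and $\delta u$.

The set where $\mathcal V$ is finite is therefore a subspace $V$. By the dissipation inequality, no solution of (2) leaves $V$. Thus $AV+\operatorname{im}B\subseteq V$ throughout $\mathcal K$, so $V=\mathbb R^n$. Finally, $\sqrt{\mathcal V}$ is the gauge of the symmetric convex set $\{\mathcal V\le1\}$, and hence a seminorm. ∎

**Remark 9 (Small signals).** The dilation $F\mapsto F(r\,\cdot)/r$ preserves membership and divides all solutions by $r$. Hence $\gamma_*(\mathcal K)$ is unchanged if only solutions inside a prescribed neighborhood of $z=0$ are counted.

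## 4 Limits of computable tests

In applications, the scheduling region is usually larger than the hull [1, Sec. 4.5]. Formula (4) then leaves room for improvement. We show that no algorithm can use all of it. The construction combines a scheduling region whose extreme values are compatible only if a given machine never halts with a polytope that needs both extremes to lose exponential stability.

### 4.1 A scheduling region that simulates a machine

A two-counter machine has instructions of two kinds. It can increment a counter and jump. It can also test a counter, jump to one instruction if the counter is zero, and otherwise decrement it and jump to another. Halting from zero counters is undecidable [14].

We describe a run by sets of numbers $Z_1,\dots,Z_\nu$. They are the least sets that satisfy $1\in Z_1$ and finitely many rules of the forms

$$Z_i+Z_j\subseteq Z_k,\qquad Z_i\cap Z_j\subseteq Z_k,\qquad \kappa Z_i\subseteq Z_k,\tag{6}$$

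where $\kappa\in\{1,2,3,\frac12,\frac13\}$. Universality of set equations of this kind is due to Jeż and Okhotin [15]. Since we allow scaling, a direct encoding is short.

Code the counter values $(i,j)$ as $2^i3^j$, and use the following rules for $\kappa=2,3$.

- The rules $Z_1\subseteq\mathsf N$ and $\mathsf N+Z_1\subseteq\mathsf N$ generate the positive integers. The rule $\kappa\mathsf N\subseteq\mathsf M_\kappa$ generates the multiples of $\kappa$.
- The rules $Z_1\subseteq\mathsf M'_\kappa$, $2Z_1\subseteq\mathsf M'_3$ and $\mathsf M'_\kappa+\mathsf M_\kappa\subseteq\mathsf M'_\kappa$ generate the non-multiples.
- Each instruction $q$ has a set $\mathsf C_q$, and $Z_1\subseteq\mathsf C_{\rm start}$. An increment gives $\kappa\mathsf C_q\subseteq\mathsf C_{q'}$.
- A test gives $\mathsf C_q\cap\mathsf M'_\kappa\subseteq\mathsf C_{q'}$, $\ \mathsf C_q\cap\mathsf M_\kappa\subseteq\mathsf D_q$ and $\kappa^{-1}\mathsf D_q\subseteq\mathsf C_{q''}$.

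All these least sets consist of integers, and $\mathsf C_q$ is the set of codes with which the run visits $q$. Put $Z_\nu=\mathsf C_{\rm halt}$. Then the machine halts if and only if $Z_\nu\ne\emptyset$. By routing conclusions through additional copies, we make the indices within each rule distinct.

Attach to the three kinds of rule in (6) the following linear forms in $w\in\mathbb R^\nu$, respectively:

$$w_k-w_i-w_j;\qquad w_k-w_i\ \text{ and }\ w_k-w_j;\qquad w_k-\kappa w_i.$$

Let $\ell_1,\dots,\ell_\mu$ list first the coordinates $w_1,\dots,w_\nu$ and then all attached forms. Define the polytope $\mathcal P\subset[0,1]^\mu$ by $p_\nu=1$ and, for each rule,

$$p_k\le3\sum_{i\in I}p_i+\sum_{i\in J}p_i.\tag{7}$$

Here $I$ indexes the sets on the left of the rule, and $J$ indexes its attached forms.

Call continuous functions $\pi_1,\dots,\pi_\mu:\mathbb R\to[0,1]$ *admissible* if $(\pi_i(\ell_i(w)))_i\in\mathcal P$ for all $w$. For two points $w^+,w^-$, put

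$$\Delta=\max\Big\{\pi_1(w^-_1),\ \max_{i>\nu}\pi_i(\ell_i(w^+))\Big\}.$$

**Lemma 10 (Compatibility and halting).** *If the machine halts, there is an $\varepsilon>0$ such that $\Delta\ge\varepsilon$ for all admissible functions and all $w^\pm$. Otherwise, $\Delta=0$ for some admissible functions and some $w^\pm$.*

*Proof.* Put $d=w_1^--w_1^+$. We claim that for every $s\in Z_k$,

$$\pi_k(w_k^++ds)\le c_{k,s}\,\Delta,\tag{8}$$

with $c_{k,s}$ independent of the functions and of $w^\pm$. For $1\in Z_1$, this holds by the definition of $\Delta$.

Suppose that a rule produces $s\in Z_k$ from elements $s_i\in Z_i$, $i\in I$, which satisfy (8). Choose $\sigma\in\mathbb R^\nu$ with $\sigma_k=s$ and $\sigma_i=s_i$. The forms attached to the rule vanish at $\sigma$, so they take the same values at $w^++d\sigma$ as at $w^+$. Evaluating (7) at $w^++d\sigma$ gives (8) with $c_{k,s}=3\sum_{i\in I}c_{i,s_i}+2$. The claim follows by induction. If the machine halts, take $s\in Z_\nu$. Since $\pi_\nu\equiv1$, we obtain $\Delta\ge1/c_{\nu,s}$.

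If the machine does not halt, define

$$\pi_i(t)=\min\{1,\operatorname{dist}(t,Z_i)\}\quad(i\le\nu),\qquad \pi_i(t)=\min\{1,|t|\}\quad(i>\nu),$$

where the distance to the empty set is infinite. Then $\pi_\nu\equiv1$, and $\Delta=0$ for $w^+=0$ and $w^-_1=1$.

To check (7), we may assume that its right-hand side is less than $1$. For $i\in I$, let $s_i\in Z_i$ be nearest to $w_i$. For a sum or scaling rule, the triangle inequality bounds the distance from $w_k$ to $s_i+s_j\in Z_k$, or to $\kappa s_i\in Z_k$, by the right-hand side. For an intersection rule,

$$|s_i-s_j|\le|s_i-w_i|+|w_i-w_k|+|w_k-w_j|+|w_j-s_j|<1.$$

These integers therefore coincide and belong to $Z_k$, and (7) follows again. ∎

### 4.2 A marginally stable polytope

For $a\in[-1,1]^2$, define

$$N(a)=\begin{pmatrix}-1&a_1&a_2\\a_1&-1&0\\a_2&0&-1\end{pmatrix},\quad \Omega=\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix},\quad \hat A(a)=\begin{pmatrix}\Omega&-N(a)\\N(a)&-I\end{pmatrix}.$$

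Let $\mathcal A\subset\mathbb R^{6\times6}$ be the convex hull of these matrices and the cube $\{-I+H:|H_{ij}|\le\frac1{12}\}$. Let $\vartheta(A)$ denote the $(5,1)$ entry of $A$. Then $\vartheta(\hat A(a))=a_1$, and $|\vartheta|<1$ in the interior of $\mathcal A$.

Under the signal $A^\circ(t)=\hat A(\cos t,\sin t)$, the equation $\dot x=A^\circ(t)x$ has the periodic solution

$$x^\circ(t)=\mathrm{col}(1,\cos t,\sin t,0,0,0).\tag{9}$$

The next lemma uses the invariance argument for switched systems with a weak quadratic Lyapunov function; see [16].

**Lemma 11 (Stable subsets).** *Let $\mathcal A'\subseteq\mathcal A$ be closed and convex, and suppose that it omits some $A^\circ(t)$. Then $\dot x=A(t)x$ is exponentially stable, uniformly over the signals in $\mathcal A'$.*

*Proof.* Write $x=\mathrm{col}(\eta,\zeta)$ with $\eta=\mathrm{col}(\eta_0,\eta_1,\eta_2)$. We have $x^\top\hat A(a)x=-|\zeta|^2$, while $x^\top Ax\le-|x|^2/2$ on the cube. Hence $|x|$ never increases.

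Suppose that $|x|\equiv1$ on $[0,2\pi]$. Then $\zeta\equiv0$ and $A(t)=\hat A(a(t))$ almost everywhere. The dynamics reduce to $\dot\eta=\Omega\eta$ and $N(a)\eta=0$. The latter equation gives $(\eta_1,\eta_2)=\eta_0a$, so the constant $\eta_0$ is nonzero, and it also gives $|a|=1$. Thus $a(t)$ agrees almost everywhere with a full rotation around the unit circle. As $\mathcal A'$ is closed, it contains every $A^\circ(t)$, a contradiction.

The signals in $\mathcal A'$ form a weak\* compact set. By Lemma 15(iii), the supremum of $|x(2\pi)|$ over these signals and over $|x(0)|=1$ is attained. It is therefore less than $1$. ∎

### 4.3 Undecidability of the implied gain

**Theorem 12 (No complete test).** *Consider the incremental $\mathcal L_2$-gain or $\mathcal L_\infty$-gain. From a two-counter machine, one can compute a rational polytope $\mathcal K$ with $n=6$, and with numbers of inputs and outputs depending on the machine, such that:*

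1. *every element of $\mathcal K$ is an exponentially stable, controllable and observable linear system, and $\gamma_{\rm pv}(\mathcal K)=\infty$;*
2. *if the machine halts, then $\gamma_*(\mathcal K)<\infty$;*
3. *if it does not halt, then some member has infinite incremental gain.*

*Hence it is undecidable whether a rational polytope satisfies $\gamma_*(\mathcal K)<\infty$.*

*Proof.* Take $u=\mathrm{col}(v,w)\in\mathbb R^6\times\mathbb R^\nu$, and let $\Xi$ be the matrix with rows $\ell_1,\dots,\ell_\mu$. Let $\mathcal K$ consist of the matrices

$$\left(\begin{array}{c|cc}A&I&E\\\hline I&0&0\\0&0&\operatorname{diag}(p)\,\Xi\end{array}\right),\qquad A\in\mathcal A,\quad |E_{ij}|\le1,\quad p\in\mathcal P,$$

that satisfy

$$-1+\tfrac12p_1\le\vartheta(A)\le1-\tfrac12p_i\qquad\text{for all }i>\nu.\tag{10}$$

*Part 1.* Stability is Lemma 11 for a singleton. The identity blocks give controllability and observability.

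Every $A\in\mathcal A$ occurs in $\mathcal K$. If $\vartheta(A)\ge0$, take $p_i=1$ for $i\le\nu$ and $p_i=0$ otherwise. If $\vartheta(A)<0$, take $p_1=0$ and all other $p_i=1$. Both choices satisfy (7) and (10). By (9),

$$A(t)=A^\circ(t),\quad\delta v=x^\circ,\quad\delta w=0\quad\text{give}\quad\delta x(t)=t\,x^\circ(t).\tag{11}$$

Thus $\gamma_{\rm pv}(\mathcal K)=\infty$.

*Part 2.* Let $F$ be a member. The gradient of the $i$th of its last $\mu$ outputs is everywhere a multiple of $(0,0,\ell_i)$. That output is therefore a $\mathcal C^1$ function of $\ell_i(w)$ alone. Hence $p_i=\pi_i(\ell_i(w))$ for admissible functions $\pi_i$.

Take $\varepsilon$ from Lemma 10. If there were points $z^\pm$ with $\pm\vartheta(\partial_xf(z^\pm))>1-\varepsilon/2$, then (10) would give $\Delta<\varepsilon$. Consequently, the entire range of $\partial_xf$ lies in one of the two polytopes

$$\mathcal A_\pm=\{A\in\mathcal A:\pm\vartheta(A)\le1-\varepsilon/2\}.$$

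They omit $\hat A(1,0)$ and $\hat A(-1,0)$, respectively, so Lemma 11 applies. Restricting $A$ to either polytope gives a subset of $\mathcal K$ with finite parameter-varying gain. By Lemma 15(i), the larger of these two gains bounds $\|F\|$ for every member.

*Part 3.* Take admissible functions and points $w^\pm$ with $\Delta=0$. Let the outputs be $x$ and $\int_0^{\ell_i(w)}\pi_i$ for $i=1,\dots,\mu$.

Choose a dense sequence $A_j$ in the interior of $\mathcal A$ and points $x^j$ at mutual distance at least $3$. Put $w^j=w^+$ if $\vartheta(A_j)\ge0$, and $w^j=w^-$ otherwise. With cut-offs (5) of radius $\rho_j\le1$, define

$$f(x,v,w)=-x+v+\sum_j\chi_j(x-x^j,w-w^j)\,(A_j+I)(x-x^j).$$

Outside the supports, $A=-I$ and $E=0$, so (10) holds. On the $j$th support, a small $\epsilon_j$ keeps $E$ small and keeps $A$ close to the segment $[-I,A_j]$, which is interior to $\mathcal A$.

Suppose that $\vartheta(A_j)\ge0$. Then $\vartheta(A)\ge-\frac12$ on this support, which gives the left inequality in (10). A small $\rho_j$ makes all $p_i$ with $i>\nu$ as small as desired there. Since $\vartheta(A_j)<1$, the right inequality holds as well. The case $\vartheta(A_j)<0$ is symmetric. Thus $F$ is a member, and its Jacobians include every $A_j$ as an $A$-block.

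By the choice of $v$, every $\mathcal C^1$ curve $(x,w)$ is part of a solution. Lemma 15(iv), applied to $\partial_xf$, shows that $A^\circ$ is a weak\* limit of $A$-blocks along solutions. With $\delta w=0$, no other variable block affects the response. Now (11) and Lemma 15(ii) and (iii) give $\|F\|=\infty$. ∎

In particular, every valid test that always terminates returns no finite bound on some polytope that implies one.

Earlier undecidability results concern boundedness of matrix products [10] and stability of a given saturated system in discrete time [11]. There, the computation takes place along trajectories. In Theorem 12, the set of $A$-matrices is the same for all machines, and the parameter-varying problem has a known answer. The computation is carried entirely by the requirement that the matrices form a Jacobian.

## 5 Examples

The first example separates the gain of one system, the implied gain and the parameter-varying gain.

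**Example 13.** For $\lambda\ge28$, consider the $\mathcal L_2$-gain of

$$\dot x_1=-x_1+\sigma(u),\qquad\dot x_2=\lambda y,\qquad y=\log\cosh x_1-x_2,$$

where $\sigma(u)$ is $\tanh u$ or $\log(1+e^u)$. With $p=\tanh x_1$ and $q=\sigma'(u)$, the differential form is

$$\delta\dot x_1=-\delta x_1+q\,\delta u,\qquad\delta\dot x_2=\lambda\,\delta y,\qquad\delta y=p\,\delta x_1-\delta x_2.\tag{12}$$

Both choices of $\sigma$ have the same reachable hull $\mathcal K$, given by $(p,q)\in[-1,1]\times[0,1]$.

System (12) is a cascade of $q$, $1/(s+1)$, $p$ and $s/(s+\lambda)$, so its gain is at most $1$. If $q=1$ and $p=\pm1$ is a square wave of increasing frequency, then $\delta x_2\to0$ and $|\delta y|\to|\delta x_1|$. Hence $\gamma_*(\mathcal K)=\gamma_{\rm pv}(\mathcal K)=1$ by Corollary 7.

The two given systems have much smaller gain. Since $|x_1|\le\frac12\cosh^2x_1$ and $\sigma\ge-1$, we have $\dot p\ge-\frac32$. Put $\xi=\delta x_1$, $\eta=\delta y$ and $\mathcal V_\delta=e^{-p}(\xi^2+\eta^2)$. Then

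$$\begin{aligned}e^p\dot{\mathcal V}_\delta&=-\dot p\,(\eta-\xi)^2-2\lambda\eta^2+2(p\eta+\xi)(q\,\delta u-\xi)\\&\le(\tfrac32-2\lambda)\eta^2-\tfrac12\xi^2+5|\xi\eta|+2(|\xi|+|\eta|)|\delta u|\\&\le5\,\delta u^2-\lambda\eta^2.\end{aligned}$$

The last step uses $5|\xi\eta|\le\xi^2/4+25\eta^2$, $\ 2|\xi\,\delta u|\le\xi^2/4+4\,\delta u^2$ and $2|\eta\,\delta u|\le\eta^2+\delta u^2$. Therefore $\|F\|\le e\sqrt{5/\lambda}$.

For $\sigma=\tanh$, the estimate survives every constant offset. The calculation covers offsets with $c_1\ge0$, and the symmetry $(x_1,u)\mapsto(-x_1,-u)$ covers the others. So the perturbation in Lemma 5 is needed. For $\sigma=\log(1+e^u)$, the system is already unsaturated, so the offset in Lemma 4 is needed too.

Finally, restrict (12) to the segment $q=(1+p)/2$. In any member, the first state equation forces $q$ to depend only on $u$, and the output equation forces $p$ to depend only on $x_1$. Both are therefore constant. The transfer function is $pq\,s/((s+1)(s+\lambda))$, which gives $\gamma_*=1/(1+\lambda)$. The square wave gives $\gamma_{\rm pv}\ge\frac12$. Without tightness, the ratio in (3) is thus unbounded already for two states and one scheduling variable. ◀

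The second example shows that tightness alone is not enough.

**Example 14.** Let $\sigma(t)=\log(1+e^t)$. Take a state $r$ with $\dot r=0$ and the signals

$$\omega_1=\sigma(u),\qquad\omega_2=\sigma(r),\qquad\omega_3=2\sigma\big(\tfrac{u+r}2\big).$$

Each signal drives an unobserved state $\dot x_i=-x_i+\omega_i$. The output comes from a linear filter with impulse response $e^{-t}$ from $u$ and $e^{-t}\cos t$ from $\omega_3-\omega_1$. Let $\mathcal K$ be the hull of this system. It is tight but not reachable.

The Jacobian is affine in the slopes $p_1=\sigma'(u)$, $p_2=\sigma'(r)$ and $p_3=\sigma'((u+r)/2)$. Since $p_3$ lies between $p_1$ and $p_2$, the variable $q=p_3-p_1$ satisfies

$$p_2-1\le q\le p_2\tag{13}$$

throughout $\mathcal K$. Both values $q=\pm1$ occur in $\mathcal K$. From zero initial conditions,

$$\delta y(T)=\int_0^Te^{-\tau}\big(1+q(T-\tau)\cos\tau\big)\,\delta u(T-\tau)\,\mathrm d\tau.$$

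For the $\mathcal L_\infty$-gain, it follows that $\gamma_{\rm pv}(\mathcal K)=\int_0^\infty e^{-\tau}(1+|\cos\tau|)\,\mathrm d\tau$.

Now consider any member. The equations for the $x_i$ force $p_1,p_2,p_3$ to be functions of $u$, $r$ and $u+r$, respectively. By (13), changing $u$ at fixed $r$ changes $q(u,r)=p_3(u+r)-p_1(u)$ by at most $1$. If $r_1+r_3=r_2+r_4$ and $u'=u+r_1-r_4$, then

$$q(u,r_1)-q(u,r_2)+q(u',r_3)-q(u',r_4)=0.$$

Along every solution, $r$ is affine in time. Changing three of the inputs in this identity therefore gives

$$q(t_1)-q(t_2)+q(t_3)-q(t_4)\le3\qquad\text{whenever }t_1+t_3=t_2+t_4.$$

Arbitrary scheduling allows the value $4$. The argument parallels that for the Clauser–Horne–Shimony–Holt inequality [17].

For $T\ge2\pi$, apply this bound at the lags $\tau=\theta,\ \pi-\theta,\ 2\pi-\theta,\ \pi+\theta$, where $\theta\in[0,\pi/2]$. The integral of the kernel falls short of $\gamma_{\rm pv}(\mathcal K)$ by at least $e^{-2\pi}\int_0^{\pi/2}\cos\theta\,\mathrm d\theta=e^{-2\pi}$. For $T<2\pi$, the missing tail is at least as large. By Lemma 15(ii),

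$$\gamma_*(\mathcal K)\le\gamma_{\rm pv}(\mathcal K)-e^{-2\pi}.$$

Hence A1 cannot be removed from Theorem 6. ◀

## 6 Conclusions

For compact convex inclusions that hold globally and satisfy A1, the best implied gain bound is the worst parameter-varying gain of a tight subset. On tight reachable inclusions, a test that uses only the inclusion can improve on the LMIs of [1] only up to the exact gain of the linear model. On general polytopes, integrability can turn an infinite bound into a finite one, and for the $\mathcal L_2$- and $\mathcal L_\infty$-gains it is undecidable when this happens. Such improvements rely on exact linear relations among the Jacobian entries, because they disappear when the inclusion has nonempty interior.

The results do not limit tests that also use the vector field or bounds on the scheduling rate, as Example 13 illustrates. We have not determined the implied gain in discrete time, or for inclusions that hold only on a bounded region.

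## Appendix. Standard facts on the differential form

**Lemma 15.**

*(i) The difference of two solutions of (1) solves (2) for a signal in $\mathcal K_F$. Hence $\|F\|\le\gamma_{\rm pv}(\mathcal K_F)$.*

*(ii) The gain $\|F\|$ is the supremum of the gains of the differential forms along solutions* (cf. [6]).

*(iii) In (2), fix a continuous $\delta u$, let the initial states converge, and let $G_j\to G$ weak\*. Then $\delta x_j\to\delta x$ uniformly and $\|\delta y\|_{\rm out}\le\liminf\|\delta y_j\|_{\rm out}$. If $R\preceq0$, then also $\int\mathcal S(\delta u,\delta y)\ge\limsup\int\mathcal S(\delta u,\delta y_j)$.*

*(iv) Let $M$ be a bounded continuous matrix function on a Euclidean space. The signals $M(z(\cdot))$, with $z$ a $\mathcal C^1$ curve, are weak\* dense among the signals in the closed convex hull of its range.*

*Proof.* (i) Take $G(t)=\int_0^1DF\big(\tilde z(t)+\lambda(z(t)-\tilde z(t))\big)\,\mathrm d\lambda$.

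(ii) Differentiating the response to $u+\lambda\,\delta u$ at $\lambda=0$ gives one inequality. For the other, use the inputs $\tilde u+\lambda(u-\tilde u)$ with a common initial state, and apply Minkowski's inequality to $y-\tilde y=\int_0^1\delta y\,\mathrm d\lambda$.

(iii) The states are uniformly bounded and share a Lipschitz constant. Every uniform limit point solves the integral equation for $G$, whose solution is unique. Thus the states converge uniformly and the outputs converge weak\*. Norms and positive semidefinite quadratic integrals are lower semicontinuous under this convergence.

(iv) Step signals whose values are finite convex combinations of values of $M$ are dense. Each such combination is the weak\* limit of fast periodic switching among those values. Finally, a step curve $z$ is a limit in measure of smooth curves, and $M$ is bounded and continuous. ∎
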